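\documentclass[final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\asto}{\overset{\rm a.s.}{\longrightarrow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bR}{\widehat{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
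\newcommand{\bz}{{\bf z}}
\newcommand{\err}{O(n^{-1/2})}

\title{A Short Derivation of the Detection Probability of the Adaptive Normalized Matched Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the adaptive normalized matched filter (ANMF) built on the regularized sample covariance matrix (RSCM). Kammoun, Couillet, Pascal and Alouini proved that, when the array size and the sample size grow proportionally, its detection probability is approximated by a Marcum Q-function, uniformly in the regularization parameter. We give a short proof of their theorem under the same assumptions. Beyond elementary probability, it uses three textbook facts on Gaussian variables, and it quotes no central limit theorem and no deterministic equivalent. The parameters of the limit are read from one exact identity and its derivative. The conclusion is also stronger, since it holds almost surely given the secondary data, for all thresholds and regularization parameters at once.

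A brief comparison argument then covers the regularized Tyler estimator (RTE), under a non-degeneracy condition on which the earlier proof also relies. The fluctuations of the RTE need not be studied.
\end{abstract}

\section{Introduction}
An adaptive radar detector learns the clutter covariance from target-free secondary data. When these data are scarce, the estimate is regularized, which leads to the regularized sample covariance matrix (RSCM) \cite{carlson} and, for impulsive clutter, to the regularized Tyler estimator (RTE) \cite{pcq,ollila}. Either can be inserted in the adaptive normalized matched filter (ANMF) \cite{conte}. To tune the regularization parameter $\rho$, one must know how the detection probability depends on it.

Kammoun, Couillet, Pascal and Alouini \cite{kcpa} settled this question for large arrays, following the false alarm analysis of \cite{ckp}. Their main result \cite[Theorem 3]{kcpa} says that the ANMF-RSCM statistic is asymptotically Rice distributed, uniformly in $\rho$. Its proof imports deterministic equivalents from \cite{hln,hlnv} and a central limit theorem from \cite{ckp}. It combines them through a uniform continuous mapping theorem, and it refers to a further argument of \cite{ckp} for the uniformity in $\rho$. The extension to the RTE rests on the main theorem of \cite{ckp}, which approximates bilinear forms of that estimator to within $N^{-1+\epsilon}$ in dimension $N$.

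Zhou and Xie \cite{zhou} have since obtained similar limits for the diagonally loaded adaptive matched filter, for a well-conditioned covariance and more samples than sensors. Robinson, Malinas and Hero \cite{robinson} study shrinkage detectors conditionally on the secondary data, a viewpoint that goes back to \cite{rmb} and that we adopt. Conditioning makes the filter output Gaussian, but it moves the difficulty into its variance, which involves a product $\bG\bC\bG$ of two resolvents and the true covariance. Equivalents for such products are known well beyond the Gaussian case. They are obtained by first approximating one resolvent, and then either differentiating the approximation along a perturbation \cite{hastie,louart} or applying leave-one-out averaging bounds \cite{stark}.

We replace this material by a direct computation. The perturbation is borrowed from \cite{hastie,louart}, but we differentiate an \emph{exact} identity, before anything is approximated. There is then no perturbed fixed-point equation to analyze, no complex spectral parameter, and no limit in $N$ to exchange with a derivative. Two scalar equations remain. Both have slope at least one, so their stability is immediate. The identity is of Stein--Haff type \cite{haff}. Pairing integration by parts with concentration is the Gaussian method of \cite{hklnp}, with which Benaych-Georges \cite{bg} gave a short proof of a related formula for traces of one resolvent.

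For the RTE, conditioning shows that a first order approximation suffices. That approximation is due to Couillet and McKay \cite{cm}; see \cite{romanov} for non-asymptotic bounds. We reprove it from the same lemmas, using the comparison of extreme weights found in \cite{cps,cm}.

Section II sets up the detector. Sections III and IV state the results for Gaussian and non-Gaussian clutter. Appendix A contains the whole proof of the main theorem, and Appendix B the additional step for the RTE.

{\it Notations:} Bold letters denote vectors and matrices, $(\cdot)^*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. Hermitian matrices are ordered by $\preceq$. For matrices, $O(\cdot)$ refers to the spectral norm. The circular complex Gaussian law is written $\CN$, and the Marcum Q-function is $Q_1(g,b)=\PP[|g+\sqrt2\,\xi|>b]$ with $\xi\sim\CN(0,1)$.

\section{Problem Statement}
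Let $\bp\in\mathbb{C}^N$ be a known steering vector with $\|\bp\|^2=N$, and put $\bu=\bp/\sqrt N$. The array receives
$$
\by=a\bu+\bx,
$$
where $\bx$ is the clutter and $a\geq0$ is fixed. The hypotheses $H_0$ and $H_1$ correspond to $a=0$ and $a>0$, and we treat them together. For $\bA\succ0$, let
$$
T_N(\bA)=\frac{|\by^*\bA\bu|}{\sqrt{\by^*\bA\by}\sqrt{\bu^*\bA\bu}}.
$$
This ratio does not change when $\bA$ or $\by$ is rescaled. The ANMF takes for $\bA$ the inverse of a covariance estimate, and declares a target when $\sqrt N\,T_N(\bA)$ exceeds a threshold $r$.

The estimate is computed from secondary data $\bX=[\bx_1,\dots,\bx_n]$. With $\bR_N=\frac1n\bX\bX^*$, the RSCM is
$$
\bR_N(\rho)=(1-\rho)\bR_N+\rho\bI,
$$
while the RTE is the positive definite solution \cite{pcq,ollila} of
\begin{equation}
\hat\bC_N(\rho)=\frac{1-\rho}{n}\sum_{i=1}^n
\frac{\bx_i\bx_i^*}{\frac1N\bx_i^*\hat\bC_N^{-1}(\rho)\bx_i}+\rho\bI.
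\label{eq:rte}
\end{equation}
We seek the laws of $\widehat T_N^{\rm RSCM}(\rho)=T_N(\bR_N^{-1}(\rho))$ and $\widehat T_N^{\rm RTE}(\rho)=T_N(\hat\bC_N^{-1}(\rho))$. All limits are taken as $N,n\to\infty$ with $c_N=N/n\to c\in(0,\infty)$.

\section{Performance of the ANMF-RSCM Detector: Gaussian Clutter Case}
We work in the model of \cite{kcpa}, in which the covariance $\bC=\bC_N\succeq0$ may be singular.

\begin{assumption}\label{ass:gauss}
The vectors $\bx,\bx_1,\dots,\bx_n$ are independent with law $\CN(0,\bC)$, and:
\begin{itemize}
\item $\limsup_N\|\bC\|<\infty$ and $\frac1N\tr\bC=1$,
\item $\liminf_N\bu^*\bC\bu>0$.
\end{itemize}
\end{assumption}

For $\rho\in(0,1]$, let $m=m_N(-\rho)$ be the unique positive solution of
$$
\frac1m=\rho+\frac{1-\rho}{n}\tr\bC\bQ,\qquad
\bQ=(\bI+(1-\rho)m\bC)^{-1}.
$$
Its existence and uniqueness are checked in Appendix A. Set
\begin{align*}
\Delta&=1-c_N(1-\rho)^2m^2\tfrac1N\tr\bC^2\bQ^2,\\
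\sigma_N^2(\rho)&=\frac{\bu^*\bC\bQ^2\bu}
{2\Delta\,(\bu^*\bQ\bu)\,\frac1N\tr\bC\bQ},\\
g_N(\rho)&=\frac{a\sqrt{2\Delta}\;\bu^*\bQ\bu}{\sqrt{\bu^*\bC\bQ^2\bu}}.
\end{align*}

\begin{theorem}[Detection probability]\label{th:main}
Under Assumption \ref{ass:gauss}, for every $a\geq0$ and $\kappa\in(0,1]$,
\begin{multline*}
\sup_{\rho\in[\kappa,1],\;r\geq0}\bigg|
\PP\Big[\widehat T_N^{\rm RSCM}(\rho)>\frac r{\sqrt N}\,\Big|\,\bX\Big]\\
-Q_1\Big(g_N(\rho),\frac r{\sigma_N(\rho)}\Big)\bigg|\asto0.
\end{multline*}
The supremum also tends to zero when the conditioning on $\bX$ is removed.
\end{theorem}
\begin{proof}
The proof occupies Appendix A.
\end{proof}

The unconditional statement contains \cite[Theorem 3]{kcpa}. Since $Q_1(0,b)=e^{-b^2/2}$, it also contains the false alarm formula \cite[Theorem 1]{kcpa}. The conditional statement allows $\rho\in[\kappa,1]$ and $r$ to be chosen from the secondary data, as they are in practice.

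\begin{remark*}
In \cite{kcpa}, $\Delta$ is written with $c$ in place of $c_N$. This changes $\Delta$ by $O(|c_N-c|)$, uniformly in $\rho$. Lemma \ref{lem:fixed} below tolerates any vanishing change of the parameters, so the proof covers both conventions.
\end{remark*}

\section{Performance of the ANMF-RTE Detector: Non-Gaussian Clutter}
We now let the clutter carry a random texture.

\begin{assumption}\label{ass:ces}
The pair $(\bC,\bu)$ is as in Assumption \ref{ass:gauss}. Moreover $\bx=\sqrt\tau\,\bC^{1/2}\tilde\bw$ and $\bx_i=\sqrt{\tau_i}\,\bC^{1/2}\tilde\bw_i$, where:
\begin{itemize}
\item $\tilde\bw,\tilde\bw_1,\dots,\tilde\bw_n$ are independent and uniform on the sphere of radius $\sqrt N$ in $\mathbb{C}^N$,
\item $\tau,\tau_1,\dots,\tau_n$ are positive, and the law of $\tau$ is fixed,
\item $\tau$, $\tilde\bw$ and $\bX$ are independent.
\end{itemize}
\end{assumption}

\subsection{Background}
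Fix a small $\kappa>0$ and let $\mathcal R_\kappa=[\kappa+\max(0,1-c^{-1}),1]$. Following \cite{cm,ckp}, define $\gamma_N(\rho)>0$ by
\begin{equation}
\tfrac1N\tr\bC\big(\rho\gamma_N(\rho)\bI+(1-\rho)\bC\big)^{-1}=1,
\label{eq:gamma}
\end{equation}
and set
$$
s_\rho=\frac{1-\rho}{\rho\gamma_N(\rho)(1-(1-\rho)c_N)},\qquad
\underline\rho=\frac1{1+s_\rho}.
$$
In this section only, we require that $\gamma_N$ exist on $\mathcal R_\kappa$ for large $N$, with
\begin{equation}
\liminf_N\inf_{\rho\in\mathcal R_\kappa}\gamma_N(\rho)>0.
\label{eq:nondeg}
\end{equation}
This condition is not listed in \cite{kcpa}, but it is used in \cite[Section 3.1]{ckp}, on which the RTE results of \cite{kcpa} depend. Some restriction is unavoidable, because \eqref{eq:gamma} has no positive root when $\bC$ has rank at most $(1-\rho)N$. By \eqref{eq:gamma}, $\gamma_N(\rho)\geq\lambda_{\min}(\bC)$, so \eqref{eq:nondeg} holds for instance when $\lambda_{\min}(\bC)$ stays away from zero. For large $N$ we have $(1-\rho)c_N\leq1-c\kappa/2$ on $\mathcal R_\kappa$. Hence \eqref{eq:nondeg} makes $s_\rho$ uniformly bounded.

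\subsection{Detection probability of the ANMF-RTE}
Equation \eqref{eq:rte} is unaffected by a rescaling of any $\bx_i$. We may thus drop the $\tau_i$ and give each $\tilde\bw_i$ the length of an independent $\CN(0,\bI)$ vector. This makes the secondary data exactly Gaussian and leaves the RTE unchanged. The following version of \cite[Theorem 1]{cm} is then all we need.

\begin{proposition}\label{prop:rte}
Under Assumption \ref{ass:gauss} and \eqref{eq:nondeg},
$$
\sup_{\rho\in\mathcal R_\kappa}
\big\|\rho\hat\bC_N^{-1}(\rho)-(\bI+s_\rho\bR_N)^{-1}\big\|\asto0.
$$
\end{proposition}
\begin{proof}
This is proved in Appendix B.
\end{proof}

\begin{theorem}[Detection probability]\label{th:rte}
Under Assumption \ref{ass:ces} and \eqref{eq:nondeg}, for every $a\geq0$,
\begin{multline*}
\sup_{\rho\in\mathcal R_\kappa,\;r\geq0}\bigg|
\PP\Big[\widehat T_N^{\rm RTE}(\rho)>\frac r{\sqrt N}\,\Big|\,\bX\Big]\\
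-\E_\tau Q_1\Big(\frac{g_N(\underline\rho)}{\sqrt\tau},
\frac r{\sigma_N(\underline\rho)}\Big)\bigg|\asto0,
\end{multline*}
and likewise without the conditioning.
\end{theorem}
\begin{proof}
We use the notation of Appendix A. Proposition \ref{prop:rte}, the convergence \eqref{eq:uniform} and the Lipschitz continuity of $\Psi$ give
$$
\sup_{\rho\in\mathcal R_\kappa}
\|\Psi(\rho\hat\bC_N^{-1}(\rho))-\psi(s_\rho)\|\asto0.
$$
Fix secondary data for which this holds, and any sequence $(\rho_N,r_N)$. Write $\tilde\bw=\sqrt N\bw/\|\bw\|$ with $\bw\sim\CN(0,\bI)$. Then $\by$ is proportional to $a_N\bu+\bC^{1/2}\bw$, where $a_N=a\|\bw\|/\sqrt{N\tau}$. For each fixed $\tau$, $a_N\to a/\sqrt\tau$ in probability, so Lemma \ref{lem:fixed} applies to $\bA_N=\rho_N\hat\bC_N^{-1}(\rho_N)\preceq\bI$. Dominated convergence in $\tau$ gives the first claim. Dominated convergence in $\bX$, along deterministic sequences $(\rho_N,r_N)$, gives the second.
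\end{proof}

These are the formulas of \cite[Theorems 8 and 9]{kcpa}, once a missing square on $m$ is restored in the latter. Writing $c$ for $c_N$ in $s_\rho$, as is done there, is again harmless, because $\psi$ is Lipschitz in $s$ by \eqref{eq:bounds} and \eqref{eq:slope}.

\section{Conclusion}
Given the secondary data, the asymptotic law of the ANMF statistic is governed by three scalars. They concentrate, and their means follow from one integration by parts. This proves the main theorem of \cite{kcpa} and extends it to data-dependent tuning. The three scalars are Lipschitz in the spectral norm, which explains why a first order approximation of the RTE is enough.

\appendices
\section{Proof of Theorem \ref{th:main}}
We first find the law of the statistic for a fixed matrix $\bA$. We then show that its three parameters concentrate, and finally compute their means.

Write $\bX=\bC^{1/2}\bW$, where $\bW$ has independent $\CN(0,1)$ entries. We use the following standard facts. The last two follow from their real versions by separating real and imaginary parts.
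\begin{itemize}
\item \emph{Integration by parts} \cite[Section III-B]{hklnp}. If $\bz\sim\CN(0,\boldsymbol\Gamma)$, and $\varphi$ is smooth and polynomially bounded along with its first derivatives, then
\begin{equation}
\E[z_l\varphi(\bz)]=\textstyle\sum_j\Gamma_{lj}\,
\E[\partial\varphi/\partial\bar z_j].
\label{eq:ibp}
\end{equation}
\item \emph{Concentration} \cite[Theorem 5.6]{blm}. If $\varphi$ is real and $L$-Lipschitz for the Frobenius norm, then
\begin{equation}
\PP[|\varphi(\bW)-\E\varphi(\bW)|>\epsilon]\leq2e^{-\epsilon^2/L^2}.
\label{eq:conc}
\end{equation}
\item \emph{Norm bound} \cite[Theorem 7.3.1]{vershynin}.
\begin{equation}
\E\|\bW\|\leq\sqrt2\,(\sqrt N+\sqrt n).
\label{eq:norm}
\end{equation}
\end{itemize}

We use the variable $s=(1-\rho)/\rho$, which ranges over a bounded interval $[0,s_0]$. All estimates below are uniform on this interval. Put $\bZ=\sqrt{s/n}\,\bX$, $\bS=\bZ\bZ^*$ and
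$$
\bG=\bG(s)=(\bI+\bS)^{-1}=\rho\bR_N^{-1}(\rho),
$$
so that $\widehat T_N^{\rm RSCM}(\rho)=T_N(\bG)$ and $0\prec\bG\preceq\bI$.

With $\theta=\theta(s)=\rho m$, we have $\bQ=(\bI+s\theta\bC)^{-1}$ and $\bI-\bQ=s\theta\bC\bQ$. The equation for $m$ thus reads $\Phi(\theta)=1$, where
$$
\Phi(x)=x+\tfrac1n\tr\big[\bI-(\bI+sx\bC)^{-1}\big].
$$
Since $\Phi(0)=0$ and $\Phi'\geq1$ on $[0,\infty)$, it has exactly one positive root. The relation $\bI-\bQ=s\theta\bC\bQ$ also gives
\begin{equation}
\frac1\theta=1+\frac sn\tr\bC\bQ,\qquad
\frac\Delta\theta=1+\frac sn\tr\bC\bQ^2.
\label{eq:theta}
\end{equation}
In particular,
\begin{equation}
\frac1{1+s_0c_N}\leq\theta\leq\Delta\leq1,\quad
\frac{\bI}{1+s_0\|\bC\|}\preceq\bQ\preceq\bI.
\label{eq:bounds}
\end{equation}
The three parameters and their deterministic counterparts are
\begin{align*}
\Psi(\bA)&=\big(\bu^*\bA\bu,\ \tfrac1N\tr\bC\bA,\ \bu^*\bA\bC\bA\bu\big),\\
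\psi(s)&=\big(\bu^*\bQ\bu,\ \tfrac1N\tr\bC\bQ,\ \bu^*\bC\bQ^2\bu/\Delta\big).
\end{align*}
On $\{0\preceq\bA\preceq\bI\}$, the map $\Psi$ is $O(1)$-Lipschitz for the spectral norm. By \eqref{eq:bounds} and Assumption \ref{ass:gauss}, $\psi(s)$ stays in a fixed compact subset of $(0,\infty)^3$ for large $N$.

For $\psi=(\alpha,\beta,v)$ and $\xi\sim\CN(0,1)$, the Rice variable $R_\psi=|a\alpha+\sqrt v\,\xi|/\sqrt{\alpha\beta}$ satisfies
$$
\PP[R_\psi>r]=Q_1\big(a\alpha\sqrt{2/v},\,r\sqrt{2\alpha\beta/v}\big).
$$
At $\psi=\psi(s)$, this is exactly $Q_1(g_N(\rho),r/\sigma_N(\rho))$.

\begin{lemma}[Fixed filter]\label{lem:fixed}
Let $0\prec\bA_N\preceq\bI$ be deterministic, with $\Psi(\bA_N)-\psi_N\to0$ for some $\psi_N$ in a compact subset of $(0,\infty)^3$. Let $\by=a_N\bu+\bx$, where $\bx\sim\CN(0,\bC)$ and the real variables $a_N$ tend to $a$ in probability. Then
$$
\sup_{r\geq0}\big|\PP[\sqrt N\,T_N(\bA_N)>r]-\PP[R_{\psi_N}>r]\big|\to0.
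$$
\end{lemma}
\begin{proof}
By passing to subsequences, we may assume that $\psi_N\to\psi=(\alpha,\beta,v)$. Write $\bA=\bA_N$. We have
$$
\by^*\bA\bu=a_N\bu^*\bA\bu+\sqrt{\bu^*\bA\bC\bA\bu}\;\xi_N
$$
with $\xi_N$ exactly $\CN(0,1)$. Next, $\frac1N\bx^*\bA\bx$ has mean $\frac1N\tr\bC\bA$ and variance $N^{-2}\tr[(\bC\bA)^2]\leq\|\bC\|^2/N$. Since $\|\bA^{1/2}(\by-\bx)\|\leq|a_N|$, it follows that $\frac1N\by^*\bA\by\to\beta$ in probability. By Slutsky's lemma, $\sqrt N\,T_N(\bA)$ converges in law to $R_\psi$, and so does $R_{\psi_N}$. The limiting distribution function is continuous, so both convergences are uniform in $r$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
Let $f=f_N$ be a real function on $\{0\preceq\bA\preceq\bI\}$ that is $1$-Lipschitz for the spectral norm. Then $\E|f(\bG)-\E f(\bG)|=\err$. Moreover, for each $\epsilon>0$ there is $K$, independent of $N$ and $f$, such that
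$$
\PP\Big[\sup_{s\leq s_0}|f(\bG(s))-\E f(\bG(s))|>\epsilon\Big]\leq Ke^{-n/K}.
$$
The same holds for $\tilde\bG(s)=(\bI_n+\bZ^*\bZ)^{-1}$.
\end{lemma}
\begin{proof}
For any matrices $\bZ_1,\bZ_2$, put $\bG_j=(\bI+\bZ_j\bZ_j^*)^{-1}$. Then
$$
\bG_1-\bG_2=\bG_1(\bZ_2-\bZ_1)\bZ_2^*\bG_2+\bG_1\bZ_1(\bZ_2-\bZ_1)^*\bG_2.
$$
As $\|\bG_j\bZ_j\|\leq\frac12$, we get $\|\bG_1-\bG_2\|\leq\|\bZ_1-\bZ_2\|$. For fixed $s$, $f(\bG)$ is therefore an $\err$-Lipschitz function of $\bW$, and \eqref{eq:conc} gives both bounds at that $s$.

By the same inequality, $f(\bG)$ is Lipschitz in $\sqrt s$ with constant $\|\bC\|^{1/2}\|\bW\|/\sqrt n$. By \eqref{eq:norm} and \eqref{eq:conc}, this constant is $O(1)$ in mean, and also outside an event of probability $2e^{-n}$. A union bound over a finite grid of values of $s$, independent of $N$, then controls the supremum. For $\tilde\bG$, exchange $\bZ$ and $\bZ^*$.
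\end{proof}

\begin{lemma}[Means]\label{lem:mean}
With $\bH=\bG\bC\bG$,
$$
\E\bG=\bQ+\err,\quad \E\bH=\frac{\bC\bQ^2}{\Delta}+\err.
$$
\end{lemma}
\begin{proof}
\emph{An exact identity.} For $|t|\leq1/(2\|\bC\|)$, let
$$
\bG_t=(\bI+t\bC+\bS)^{-1},\qquad \hat\theta_t=1-\tfrac1n\tr\bS\bG_t.
$$
Let $\bz\sim\CN(0,\frac sn\bC)$ be a column of $\bZ$. Denoting by ${\bf e}_j$ the canonical basis vectors, $\partial\bG_t/\partial\bar z_j=-\bG_t\bz{\bf e}_j^*\bG_t$, and so
$$
\frac{\partial(\bz^*\bG_t)}{\partial\bar z_j}=(1-\bz^*\bG_t\bz)\,{\bf e}_j^*\bG_t.
$$
Hence \eqref{eq:ibp} gives $\E[\bz\bz^*\bG_t]=\frac sn\bC\,\E[(1-\bz^*\bG_t\bz)\bG_t]$. Summing over the $n$ columns, $\E[\bS\bG_t]=s\bC\,\E[\hat\theta_t\bG_t]$. Since $(\bI+t\bC+\bS)\bG_t=\bI$, we obtain
\begin{equation}
\boxed{\;\E\big[(\bI+t\bC+s\hat\theta_t\bC)\,\bG_t\big]=\bI.\;}
\label{eq:exact}
\end{equation}

\emph{Its value at $t=0$.} The variable $\hat\theta=\hat\theta_0=1-\frac1n\tr(\bI-\bG)$ lies in $[0,1]$, because $0\preceq\bI-\bG\preceq\bI$ and this matrix has rank at most $n$. Let $\bar\theta=\E\hat\theta$. By Lemma \ref{lem:conc}, $\E|\hat\theta-\bar\theta|=\err$, so \eqref{eq:exact} yields
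$$
\E\bG=(\bI+s\bar\theta\bC)^{-1}+\err.
$$
Inserting this in $\bar\theta=1-\frac1n\tr(\bI-\E\bG)$ gives $\Phi(\bar\theta)=1+\err$. As $\Phi'\geq1$, we get $\bar\theta=\theta+\err$, and the first claim follows.

\emph{Its derivative at $t=0$.} The matrices $\bG_t$ and $\bS\bG_t$ are bounded by constants, and $\frac d{dt}\bG_t=-\bG_t\bC\bG_t$. We may thus differentiate \eqref{eq:exact} under the expectation. At $t=0$, the derivative of $\hat\theta_t$ is $\frac1n\tr\bS\bH=\frac1n\tr(\bC\bG-\bH)$. Therefore
$$
\E[(\bI+s\hat\theta\bC)\bH]=\E[\hat k\,\bC\bG],\quad
\hat k=1+\tfrac sn\tr(\bC\bG-\bH).
$$
All factors are bounded. By Lemma \ref{lem:conc} and the previous step, we may replace $\hat\theta$ by $\theta$, $\hat k$ by $k=\E\hat k$, and then $\E\bG$ by $\bQ$, each at a cost of $\err$. This gives
$$
\E\bH=k\,\bC\bQ^2+\err.
$$
Inserting this in $k=1+\frac sn\tr(\bC\,\E\bG-\E\bH)$, we find
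$$
k\Big(1+\frac sn\tr\bC\bQ^2\Big)=1+\frac sn\tr\bC\bQ+\err.
$$
The coefficient of $k$ is at least one, so \eqref{eq:theta} gives $k=1/\Delta+\err$.
\end{proof}

We can now conclude. Lemma \ref{lem:mean} shows that $\E\Psi(\bG(s))=\psi(s)+\err$. Lemma \ref{lem:conc} and the Borel--Cantelli lemma then give
\begin{equation}
\sup_{s\leq s_0}\|\Psi(\bG(s))-\psi(s)\|\asto0.
\label{eq:uniform}
\end{equation}
Fix secondary data for which \eqref{eq:uniform} holds. Since $\bx$ is independent of $\bX$, Lemma \ref{lem:fixed} applies with $\bA_N=\bG(s_N)$ and $\psi_N=\psi(s_N)$, for every sequence $s_N\in[0,s_0]$. This is the conditional statement of Theorem \ref{th:main}. The unconditional one follows by dominated convergence along an arbitrary deterministic sequence $(\rho_N,r_N)$. \hfill$\square$

\section{Proof of Proposition \ref{prop:rte}}
The RTE weights the samples so that they all have the same leverage. We show that the constant weight $s_\rho$ nearly does so too, and then compare the two weightings.

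Write $s=s_\rho$, $h=(1-\rho)c_N$ and $\hat\bG=\rho\hat\bC_N^{-1}(\rho)$. Equation \eqref{eq:rte} says that, for some weights $\omega_i\geq0$,
\begin{equation}
\hat\bG=\Big(\bI+\frac1n\sum_i\omega_i\bx_i\bx_i^*\Big)^{-1},\quad
\frac{\omega_i}n\,\bx_i^*\hat\bG\bx_i=h.
\label{eq:weights}
\end{equation}
Since $s(1-h)=(1-\rho)/(\rho\gamma_N(\rho))$, equation \eqref{eq:gamma} gives $\Phi(1-h)=1$. In other words, $h=1-\theta(s)$.

Choose $s_0$ with $s_\rho+1\leq s_0$ for all $\rho\in\mathcal R_\kappa$ and large $N$. Differentiating the equation for $\theta(t)$, with $\bQ$ evaluated at $t$, gives
\begin{equation}
-\theta'(t)=\frac{\theta(t)\,\frac1n\tr\bC\bQ^2}{1+\frac tn\tr\bC\bQ^2}.
\label{eq:slope}
\end{equation}
By \eqref{eq:bounds}, this lies between a constant $b>0$ and $c_N$ on $[0,s_0]$.

Under a constant weight $t\geq0$, the leverage of $\bx_i$ is
$$
\ell_i(t)=\tfrac tn\,\bx_i^*\bG(t)\bx_i=1-[\tilde\bG(t)]_{ii},
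$$
which is nondecreasing in $t$. The $\ell_i(t)$ are identically distributed and sum to $\tr(\bI-\bG(t))$. Lemma \ref{lem:mean} thus gives $\E\ell_i(t)=1-\theta(t)+\err$. Fix $\epsilon\in(0,1)$. By Lemma \ref{lem:conc}, a union bound over $i$ and the Borel--Cantelli lemma, almost surely for large $N$,
$$
\max_i\sup_{t\leq s_0}|\ell_i(t)-1+\theta(t)|<b\epsilon.
$$
By \eqref{eq:slope}, we then have $\ell_i(s+\epsilon)>h$ for all $i$ and all $\rho\in\mathcal R_\kappa$, and also $\ell_i(s-\epsilon)<h$ whenever $s\geq\epsilon$.

Let $\omega_i$ be the largest weight. Then $\hat\bG\succeq\bG(\omega_i)$, so \eqref{eq:weights} gives $\ell_i(\omega_i)\leq h$, which forces $\omega_i<s+\epsilon$. Similarly, the smallest weight $\omega_j$ satisfies $\ell_j(\omega_j)\geq h$, which forces $\omega_j>s-\epsilon$ (a trivial bound if $s<\epsilon$). All weights are thus within $\epsilon$ of $s$. As $\hat\bG$ and $\bG(s)$ have norm at most one,
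$$
\|\hat\bG-\bG(s)\|\leq\Big\|\frac1n\sum_i(\omega_i-s)\bx_i\bx_i^*\Big\|
\leq\epsilon\|\bR_N\|
$$
for all $\rho\in\mathcal R_\kappa$. By \eqref{eq:conc} and \eqref{eq:norm}, $\|\bR_N\|$ is almost surely bounded. Letting $\epsilon\downarrow0$ along a sequence completes the proof. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{carlson} B. D. Carlson, ``Covariance matrix estimation errors and diagonal loading in adaptive arrays,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 24, 1988.
\bibitem{pcq} F. Pascal, Y. Chitour, and Y. Quek, ``Generalized robust shrinkage estimator and its application to STAP detection problem,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{ollila} E. Ollila and D. E. Tyler, ``Regularized $M$-estimators of scatter matrix,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{conte} E. Conte, M. Lops, and G. Ricci, ``Asymptotically optimum radar detection in compound-Gaussian clutter,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 31, 1995.
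\bibitem{kcpa} A. Kammoun, R. Couillet, F. Pascal, and M.-S. Alouini, ``Optimal design of the adaptive normalized matched filter detector,'' arXiv:1501.06027, 2015.
\bibitem{ckp} R. Couillet, A. Kammoun, and F. Pascal, ``Second order statistics of robust estimators of scatter. Application to GLRT detection for elliptical signals,'' arXiv:1410.0817, 2014.
\bibitem{hln} W. Hachem, P. Loubaton, and J. Najim, ``Deterministic equivalents for certain functionals of large random matrices,'' \emph{Ann. Appl. Probab.}, vol. 17, 2007.
\bibitem{hlnv} W. Hachem, P. Loubaton, J. Najim, and P. Vallet, ``On bilinear forms based on the resolvent of large random matrices,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, 2013.
\bibitem{zhou} J. Zhou and J. Xie, ``On the asymptotic performance of diagonally loaded detectors for large arrays: To achieve CFAR and optimality,'' arXiv:2512.15290, 2025.
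\bibitem{robinson} B. D. Robinson, R. Malinas, and A. O. Hero, ``Space-time adaptive detection at low sample support,'' arXiv:2010.03388, 2020.
\bibitem{rmb} I. S. Reed, J. D. Mallett, and L. E. Brennan, ``Rapid convergence rate in adaptive arrays,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 10, 1974.
\bibitem{hastie} T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, ``Surprises in high-dimensional ridgeless least squares interpolation,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{louart} C. Louart, ``Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control,'' arXiv:2109.02644, version of 2026.
\bibitem{stark} T. Stark and N. D\"ornemann, ``Quantitative resolvent calculus for sample covariance matrices,'' arXiv:2610.33087, 2026.
\bibitem{haff} L. R. Haff, ``An identity for the Wishart distribution with applications,'' \emph{J. Multivariate Anal.}, vol. 9, 1979.
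\bibitem{hklnp} W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur, ``A new approach for capacity analysis of large dimensional multi-antenna channels,'' arXiv:cs/0612076, 2006.
\bibitem{bg} F. Benaych-Georges, ``A short proof of Ledoit-P\'ech\'e's RIE formula for covariance matrices,'' arXiv:2201.05690, 2022.
\bibitem{cm} R. Couillet and M. McKay, ``Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators,'' \emph{J. Multivariate Anal.}, vol. 131, 2014.
\bibitem{romanov} E. Romanov, G. Kur, and B. Nadler, ``Tyler's and Maronna's M-estimators: Non-asymptotic concentration results,'' arXiv:2206.10167, 2022.
\bibitem{cps} R. Couillet, F. Pascal, and J. W. Silverstein, ``The random matrix regime of Maronna's M-estimator with elliptically distributed samples,'' \emph{J. Multivariate Anal.}, vol. 139, 2015.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
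\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
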